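\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{remark}
\newtheorem{Rk}[Th]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\esp}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathbf i}
\newcommand{\gm}{\gamma_{\max}}

\title{A local law controlled by the subordination function for deformed Gaussian matrices with an arbitrary variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

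\begin{document}
\maketitle

\begin{abstract}
Let $H_N$ be the sum of a deterministic Hermitian matrix and a GUE matrix with a variance profile, whose entries have variances at most $\gm^2/N$. Bigot and Male compared the operator-valued Stieltjes transform of $H_N$ with a deterministic equivalent at heights $\eta\gtrsim\gm N^{-1/5}$. We show that this comparison is controlled by $\Psi=\gm/\sqrt{N\eta q}$, where $q\ge\eta$ is the smallest imaginary part of a diagonal entry of the subordination function. If $\Psi^2\log^5N$ is below a universal constant, then with high probability the error is $O(\Psi\sqrt{\log N})$, relative to the imaginary part of the deterministic equivalent. We assume no lower bound on the profile, no bound on the deformation or on the deterministic equivalent, and no stability condition. When $q$ and $\gm$ are of order one, the law reaches the scale $N^{-1}$ up to logarithms. The rate cannot be improved in general. The result extends to Hermitian matrices with arbitrarily correlated Gaussian entries.
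\end{abstract}

\noindent\emph{Keywords:} Deformed random matrix, Variance profile, Local law, Operator-valued Stieltjes transform, Subordination, Matrix martingale.

\tableofcontents

\section{Introduction}

We begin with the model and the estimate to be improved, and then state our results.

\subsection{Aim of the article}

\subsubsection{Deformed GUE matrices and their deterministic equivalent}

Fix $N\ge2$ and a symmetric matrix $\Gamma_N=(\gamma_{ij}^2)$ with $\gamma_{ij}\ge0$, and put $\gm=\max_{i,j}\gamma_{ij}$. We study
\[
H_N=X_N+Y_N,\qquad X_N=\big(\gamma_{ij}x_{ij}/\sqrt N\big)_{i,j},
\]
where $(x_{ij}/\sqrt N)$ is a GUE matrix with $\esp|x_{ij}|^2=1$, and $Y_N$ is deterministic and Hermitian.

For a matrix $K$, let $\Delta(K)$ be its diagonal part, $\re K=(K+K^*)/2$ and $\im K=(K-K^*)/2\ii$. The operator and Frobenius norms are $\|K\|$ and $\|K\|_F$. Inequalities between Hermitian matrices refer to quadratic forms. For a diagonal $\Lambda$ with $\im\Lambda>0$, the operator-valued Stieltjes transform of $H_N$ is
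\[
G_{H_N}(\Lambda)=\Delta(A),\qquad A=(\Lambda-H_N)^{-1}.
\]
Put $\mathcal R_N(K)=\diag_i\big(N^{-1}\sum_j\gamma_{ij}^2K_{jj}\big)$. The deterministic equivalent $G^\square_{H_N}(\Lambda)$ is the unique diagonal matrix with negative imaginary part such that
\begin{equation}\label{eq:fixed}
G^\square_{H_N}(\Lambda)=\Delta(M),\qquad M=(\Omega-Y_N)^{-1},\qquad
\Omega=\Lambda-\mathcal R_N\big(G^\square_{H_N}(\Lambda)\big).
\end{equation}
The matrix $\Omega$ is the \emph{subordination function}. Throughout, we write
\begin{equation}\label{eq:etaq}
\eta=\lambda_{\min}(\im\Lambda),\qquad q=\lambda_{\min}(\im\Omega),\qquad Q=-\im M .
\end{equation}
One always has $q\ge\eta$ and $0<Q\le q^{-1}I$.

\subsubsection{The scale and the rate of the approximation}

Bigot and Male \cite[Theorem 1.1]{BM} proved the following for every $\Gamma_N$ and $Y_N$. If $0<\delta<1$, $d>1$ and $\eta\ge\gm(2/(N(1-\delta)))^{1/5}$, then with probability at least $1-4N^{1-d}$,
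\begin{equation}\label{eq:BM}
\|G_{H_N}(\Lambda)-G^\square_{H_N}(\Lambda)\|\le
\frac{\gm}{\eta^2}\sqrt{\frac{2d\log N}{N}}
+\Big(1+\frac{\gm^2}{\delta\eta^2}\Big)\frac{2\gm^3}{N\eta^4}.
\end{equation}
For diagonal $Y_N$ they reach the scale $N^{-1/4}$. In the bulk of the GUE, on the other hand, the error has order $(N\eta)^{-1/2}$ down to the scale $N^{-1}$, up to logarithms. A bound of this strength is false for general profiles: for a diagonal profile the approximation already fails at $\eta=\gm N^{-1/2}$.

Our aim is a single estimate that applies to every $\Gamma_N$ and $Y_N$ and has the right order in both situations. It needs only one further number, namely $q$, which is obtained by solving \eqref{eq:fixed}.

\subsection{Main statements}

Define the control parameter
\begin{equation}\label{eq:Psi}
\Psi=\frac{\gm}{\sqrt{N\eta q}}.
\end{equation}

\begin{Th}\label{MainTh}
There are universal constants $c,C>0$ with the following property. Let $\Gamma_N$ be any variance profile, $Y_N$ any Hermitian matrix, and $\Lambda$ any diagonal matrix with $\im\Lambda>0$. Let $d\ge1$, put $\ell=d\log N$, and assume that
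\begin{equation}\label{eq:hyp}
\Psi^2\ell^5\le c.
\end{equation}
Fix $x,y\in\C^N$ and a matrix $B\ge0$. Then, with probability at least $1-N^{-d}$,
\begin{align}
\big|G_{H_N}(\Lambda)_{ii}-G^\square_{H_N}(\Lambda)_{ii}\big|
&\le C\Psi\sqrt\ell\;\big|\im G^\square_{H_N}(\Lambda)_{ii}\big|\qquad\text{for all }i,\label{eq:entry}\\
|x^*(A-M)y|&\le C\Psi\sqrt\ell\;\sqrt{(x^*Qx)(y^*Qy)},\label{eq:iso}\\
|\Tr B(A-M)|&\le C\Psi\sqrt{\ell\,\eta^{-1}\|B\|\Tr BQ}+C\Psi^2\ell^3\Tr BQ.\label{eq:av}
\end{align}
In particular, on the same event,
\begin{equation}\label{eq:norm}
\|G_{H_N}(\Lambda)-G^\square_{H_N}(\Lambda)\|\le C\gm\sqrt{\frac{d\log N}{N\eta q^3}}.
\end{equation}
\end{Th}

We take $c$ small enough that \eqref{eq:hyp} implies $C\Psi\sqrt\ell\le1/2$.

To compare with \eqref{eq:BM}, let $\gm=1$, fix $d$ and let $N$ be large. In \eqref{eq:norm} the factor $\eta^{-2}$ has become $\eta^{-1/2}q^{-3/2}$, and the term of order $N^{-1}\eta^{-6}$ is absent. When $q$ is of order one, \eqref{eq:hyp} holds for $\eta\gg N^{-1}\log^5N$ and the error is $O(\sqrt{\log N/(N\eta)})$. Even in the least favourable case $q=\eta$, it holds for $\eta\gg N^{-1/2}\log^{5/2}N$, which contains the range of \eqref{eq:BM}.

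\paragraph{Correlated Gaussian entries.}
Theorem \ref{MainTh} is a case of a more general statement. Let $X_N$ be any centered Hermitian matrix whose entries have jointly Gaussian real and imaginary parts, and put $\cS(K)=\esp[X_NKX_N]$. Let $\Lambda$ be any matrix with $\im\Lambda>0$. By \cite[Theorem 2.1]{HRS}, there is exactly one matrix $M$ with $\im M<0$ such that
\begin{equation}\label{eq:MDE}
M=(\Omega-Y_N)^{-1},\qquad \Omega=\Lambda-\cS(M).
\end{equation}
Define $A,\eta,q,Q$ as before. For $U,U'>0$, let $v(U,U')\ge0$ be the smallest number such that
\begin{equation}\label{eq:v}
\esp|\Tr KX_N|^2\le v(U,U')^2\,\|U^{1/2}KU'^{1/2}\|_F^2\qquad\text{for all }K.
\end{equation}
This function is symmetric. In each argument it is nonincreasing and homogeneous of degree $-1/2$. Set
\[
\psi=v(\im\Lambda,\im\Omega),\qquad \Psi=\frac{v(I,I)}{\sqrt{\eta q}},\qquad\text{so that}\quad\psi\le\Psi .
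\]
For a GUE matrix with a variance profile, $\cS=\mathcal R_N$ and $\esp|\Tr KX_N|^2=N^{-1}\sum_{i,j}\gamma_{ij}^2|K_{ij}|^2$. For diagonal $\Lambda$ we therefore recover \eqref{eq:fixed} and \eqref{eq:Psi}, and
\[
\psi^2=\max_{i,j}\frac{\gamma_{ij}^2}{N\,\im\Lambda_{ii}\,\im\Omega_{jj}} .
\]

\begin{Th}\label{GenTh}
There are universal constants $c_0,C_0>0$ such that the following holds for all $X_N,Y_N,\Lambda$ as above. Let $L\ge\log(8N)$, assume $\psi^2L^5\le c_0$, and put $\phi=\min(\Psi,\psi\sqrt L)$. Fix $B\ge0$ and let $\mu=\Tr BQ$. Then, with probability at least $1-e^{-L}$,
\[
|\Tr B(A-M)|\le C_0\,\phi\sqrt{L\,\mu\min(\mu,\|B\|/\eta)}+C_0\,\psi^2L^3\mu .
\]
\end{Th}

In the three corollaries below, $X_N$ is a GUE matrix with a variance profile, $\Lambda=\lambda I$ with $\eta=\im\lambda>0$, and $\ell=d\log N$ with $d\ge1$. We put
\[
g_{H_N}(\lambda)=N^{-1}\Tr A,\qquad g^\square_{H_N}(\lambda)=N^{-1}\Tr M,\qquad \rho=-\im g^\square_{H_N}(\lambda).
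\]

\paragraph{Approximation of the spectral distribution.}
If the entries of the profile are comparable, \eqref{eq:hyp} only asks that $N\eta\rho$ exceed a power of $\log N$, whatever the deformation.

\begin{Cor}\label{CorFlat}
Assume $\gamma_{ij}\ge\gm/\chi>0$ for all $i,j$, and $N\eta\rho\ge c^{-1}\chi^2\ell^5$. For every Hermitian $Y_N$ and fixed $x,y$, with probability at least $1-N^{-d}$,
\[
|g_{H_N}(\lambda)-g^\square_{H_N}(\lambda)|\le \frac{C'\chi^2\ell^3}{N\eta},\qquad
|x^*(A-M)y|\le C'\chi\sqrt{\frac{\ell\,(x^*Qx)(y^*Qy)}{N\eta\rho}},
\]
where $C'$ is universal.
\end{Cor}

\paragraph{Eigenvectors.}
Since the error is relative to $Q$, it gives a profile for the eigenvectors. Let $(u_k)$ be an orthonormal eigenbasis of $H_N$, with eigenvalues $(\lambda_k)$.

\begin{Cor}\label{CorVec}
Under \eqref{eq:hyp}, with probability at least $1-N^{-d}$, for all $i$,
\[
\sum_{k:\,|\lambda_k-\re\lambda|\le\eta}|u_k(i)|^2\le4\eta\,Q_{ii}\le4\eta/q .
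\]
\end{Cor}

\paragraph{Outliers.}
Let $U$ be a deterministic $N\times k$ matrix with orthonormal columns and $\Theta$ a real diagonal $k\times k$ matrix. The eigenvalues of $H_N+U\Theta U^*$ outside the spectrum of $H_N$ are the zeros of the determinant of $\beta_k(\lambda)=I-U^*AU\Theta$. In \cite[Corollary 1.4]{BM} this function is compared with $\tilde\beta^\square_k(\lambda)=I-U^*MU\Theta$ for $\eta\gtrsim\gm N^{-1/5}$, with an error linear in $k$.

\begin{Cor}\label{CorOut}
There are universal constants $c',C'>0$ such that, if $\Psi^2(k+\ell)^5\le c'$, then with probability at least $1-N^{-d}$,
\[
\|\beta_k(\lambda)-\tilde\beta_k^\square(\lambda)\|\le C'\Psi\sqrt{k+\ell}\;\|U^*QU\|\,\|\Theta\| .
\]
\end{Cor}

\begin{Rk}
We treat only Gaussian matrices. Our constants are much larger than those in \eqref{eq:BM}, and we do not claim that the powers $\ell^5$ and $\ell^3$ are optimal. For $\eta$ of order one, \eqref{eq:av} has more logarithms than \cite[Corollary 1.2]{BM}. Finally, $q$ is determined by the worst row, so a particular model may obey a better bound than ours. Proposition \ref{PropOpt} states in what sense the rate is sharp.
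\end{Rk}

\subsection{Organization of the paper}

Section \ref{sec:lit} compares these results with earlier work. Section \ref{sec:ex} contains examples and lower bounds. Section \ref{sec:org} outlines the proof, which occupies Sections \ref{sec:flow}, \ref{sec:stab} and \ref{sec:res}.

\section{Related literature and methods}\label{sec:lit}

\subsection{Estimates from free probability}

The matrix $M$ is the matrix-valued Stieltjes transform of a deformed operator-valued semicircular element. For an arbitrary Gaussian matrix, Bandeira, Boedihardjo and van Handel \cite[Theorem 2.8]{BBvH} proved
\[
\|\esp A-M\|\le v(I,I)^2\,\|\cS(I)\|\,\eta^{-5}.
\]
For a variance profile the right-hand side is at most $\gm^4/(N\eta^5)$. Combined with Gaussian concentration, this extends the approximation \eqref{eq:BM} to $\eta\gg\gm N^{-1/4}$ for every $Y_N$. It is the best published resolvent estimate we know in this generality. The later works \cite{BCSvH,BKNPW} sharpen the comparison of spectra and of norms.

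\subsection{Local laws and the Dyson equation}

Optimal local laws in the bulk are known for large classes of non-Gaussian and correlated matrices \cite{AEK,EKS}. They assume a bounded deformation and \emph{flatness}, which here means that the $\gamma_{ij}$ are bounded above and below. Without flatness, \cite[Theorem 2.1]{EKS} applies at distance at least $N^{-\delta}$ from the support of the deterministic measure, for a small $\delta>0$. He, Knowles and Rosenthal \cite{HKR} derive the approximate self-consistent equation from upper bounds on the entries when $\|M\|=O(1)$, and they leave its stability for general profiles aside. For $Y_N=0$ and stochastic profiles, including band matrices, see \cite{EKYY}.

The closest result is due to Cipolloni, Erd\H os and Henheik \cite[Theorem 2.3]{CEH}. They treat a \emph{constant} profile, a scalar spectral parameter and any polynomially bounded deformation. For $N\eta\rho\ge N^\varepsilon$ they obtain the bounds of Corollary \ref{CorFlat}, with small powers of $N$ in place of logarithms. Their entries need not be Gaussian, so Theorem \ref{MainTh} does not contain their theorem. The normalization of the error by $Q$ in \eqref{eq:iso} is already in their work. What we add, for Gaussian matrices, is that the profile and even the covariance may be arbitrary, once the density $\rho$ is replaced by the quantity $q$ coming from the subordination function.

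\subsection{Origin of the methods}

Following a resolvent along characteristics goes back to Pastur \cite{Pas}. It was developed for local laws by von Soosten and Warzel \cite{vSW}, among others, and it is the Gaussian step of \cite{CEH}. Lemma \ref{LemVar} is a weighted variant of the estimate on crossings in \cite[Section 4.2]{BBvH}. Lemma \ref{LemMart} is the Brownian case of the trace exponential method for matrix martingales \cite{Tro,BGM}. The ingredient that we believe to be new is the stability argument of Section \ref{sec:stab}.

\section{Examples and optimality}\label{sec:ex}

In this section $\Lambda=\lambda I$.

\subsection{Profiles with vanishing entries}

\emph{Block models.} Let $X_N$ be block diagonal with independent $n\times n$ GUE blocks, and let $Y_N$ be an arbitrary Hermitian matrix coupling the blocks. Then $\gm^2/N=1/n$. On a block $J$, the matrix $\im\Omega$ equals $\eta+\rho_J$, where $\rho_J=n^{-1}\sum_{j\in J}Q_{jj}$. Hence
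\[
\Psi^{-2}=n\eta\big(\eta+\min_J\rho_J\big).
\]
The local densities $\rho_J$ need be neither bounded nor comparable. The number of blocks enters \eqref{eq:hyp} only through $\log N$.

\smallskip\noindent
\emph{Deformed band matrices.} Suppose that the rows of $\Gamma_N/N$ sum to one and that its entries are at most $1/n$. Suppose also that a transitive group of permutations preserves $\Gamma_N$ and $Y_N$. By uniqueness, $G^\square_{H_N}(\lambda I)$ is scalar. Thus $q=\eta+\rho$ and $\Psi^2\le1/(n\eta\rho)$.

\subsection{Lower bounds}

The first part of the next statement concerns $q$ comparable to $\eta$, and the second concerns large $q/\eta$.

\begin{Prop}\label{PropOpt}
\begin{enumerate}
\item Let $N\ge3$, $\Gamma_N=I$, $Y_N=0$ and $\lambda=\ii\eta$ with $\eta\ge N^{-1/2}$. Then $q\le2\eta$, and with probability at least $1-e^{-\sqrt{N/2\pi}}$,
\[
\|G_{H_N}(\Lambda)-G^\square_{H_N}(\Lambda)\|\ge\frac1{4q}\min\big(1,\Psi\sqrt{\log N}\big).
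\]
\item For any $\Gamma_N$ and $Y_N$, assume \eqref{eq:hyp} and $q\ge8\eta$. With probability at least $1-N^{-d}$, for every $i$ there is a $j$ such that
\[
|(A-M)_{ji}|^2\ge\frac{Q_{ii}Q_{jj}}{8N\eta\rho}.
\]
\end{enumerate}
\end{Prop}

By the first part, \eqref{eq:entry} and \eqref{eq:norm} cannot be improved in general by more than a constant, for fixed $d$. By the second, if $\chi$ is bounded and $q\ge8\eta$, the isotropic bound of Corollary \ref{CorFlat} is attained up to a factor $O(\sqrt\ell)$ for \emph{every} deformation.

\begin{proof}
1. We have $q\le\eta+1/(N\eta)\le2\eta$. The matrix $G^\square_{H_N}(\Lambda)$ is purely imaginary, since its entries are the Stieltjes transform of a centered semicircle law at $\ii\eta$. Put $\epsilon=1/(\eta\sqrt N)\in[\Psi,1]$ and $\theta=\min(\sqrt{\log N},1/\epsilon)\ge1$. Each of the independent variables $|x_{ii}|$ lies in $[\theta/2,\theta]$ with probability at least $(2\pi N)^{-1/2}$. So, with the stated probability, this happens for some $i$. For this index,
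\[
|\re A_{ii}|=\frac1\eta\,\frac{\epsilon|x_{ii}|}{1+\epsilon^2x_{ii}^2}\ge\frac{\epsilon\theta}{4\eta}\ge\frac1{4q}\min\big(1,\Psi\sqrt{\log N}\big).
\]

2. On the event of \eqref{eq:entry} we have $\|Ae_i\|^2=-\im A_{ii}/\eta\ge Q_{ii}/(2\eta)$, where $(e_i)$ is the canonical basis. Since $Q=M^*(\im\Omega)M$, we also have $\|Me_i\|^2\le Q_{ii}/(8\eta)$. Therefore $\sum_j|(A-M)_{ji}|^2\ge Q_{ii}/(8\eta)$. It remains to use $\sum_jQ_{jj}=N\rho$.
\end{proof}

\section{Organization of the proofs}\label{sec:org}

We prove Theorem \ref{GenTh} first. In Section \ref{sec:flow} we join $M$ to $A$ by a path of resolvents $A_t$, $0\le t\le1$. The error $D_t=\cS(A_t-M)$ solves
\[
D_t=\text{martingale}+\int_0^t\cS(A_sD_sA_s)\dd s .
\]
Gronwall's lemma in operator norm would bound the kernel through the largest eigenvalue of $\im\Omega$, and the martingale through the smallest. Without flatness, these eigenvalues need not be comparable.

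In Section \ref{sec:stab} we compare $D_t$ instead with the random positive matrices $\cS(A_t^*A_t)$ and $\cS(A_tA_t^*)$. These matrices control the quadratic variation of the martingale. They also approximately solve the two positive linear equations that dominate the equation of $D_t$. Consequently each iteration of the equation costs only a factor $1+O(1/L)$. A crude bound shows that only $O(L)$ iterations matter. In Section \ref{sec:res} we insert the resulting estimate on $D_t$ into the equation for $\Tr BA_t$.

\section{Approximate subordination along a flow}\label{sec:flow}

\subsection{Notation and preliminaries}

We work under the hypotheses of Theorem \ref{GenTh}, with $c_0\le1$. Thus $L\ge2$ and $\psi^2\le1/2$. We may assume $\psi>0$, since otherwise $X_N=0$ and $A=M$. Write
\[
X_N=\sum_\alpha g_\alpha F_\alpha,\qquad \cS(K)=\sum_\alpha F_\alpha KF_\alpha,
\]
with finitely many Hermitian matrices $F_\alpha$ and independent standard real Gaussian variables $g_\alpha$. For $t\in[0,1]$ put
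\[
W=\im\Omega,\qquad W_t=t\im\Lambda+(1-t)W,\qquad \phi_t=v(W_t,W_t),\qquad\tau_t=1-t+\frac1N .
\]
Since $W_t\ge(t\eta+(1-t)q)I$, we have
\begin{equation}\label{eq:int}
\int_0^1\phi_t^2\dd t\le\frac{v(I,I)^2}{\eta q}=\Psi^2,\qquad\text{and also}\quad \int_0^1\frac{\mathrm dt}{\tau_t}=\log(N+1)\le L .
\end{equation}

Let $J=(\im\Lambda)^{-1/2}$ and apply $K\mapsto JKJ$ to $X_N,Y_N,\Lambda$ and $B$. Then $\Omega$ and $W_t$ are transformed in the same way, while $A$ and $M$ are transformed by $K\mapsto J^{-1}KJ^{-1}$. The quantities $\psi$, $\phi_t$, $\mu$ and $\Tr B(A-M)$ do not change, and $\|JBJ\|\le\|B\|/\eta$. We keep the original values of $\Psi$ and $\phi$, which enter only through \eqref{eq:int}. Thus \emph{we assume from now on that $\im\Lambda=I$}, and we prove the theorem with $\|B\|$ in place of $\|B\|/\eta$.

Now $W=I+\cS(Q)$, and \eqref{eq:v} reads
\begin{equation}\label{eq:cov}
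\sum_\alpha|\Tr F_\alpha K|^2\le\psi^2\|KW^{1/2}\|_F^2 .
\end{equation}
By duality, and then by taking adjoints, all complex numbers $z_\alpha$ satisfy
\begin{equation}\label{eq:dual}
\max\Big(\Big\|\sum_\alpha z_\alpha W^{-1/2}F_\alpha\Big\|_F^2,\ \Big\|\sum_\alpha z_\alpha F_\alpha W^{-1/2}\Big\|_F^2\Big)\le\psi^2\sum_\alpha|z_\alpha|^2 .
\end{equation}

We shall use two standard facts. If $\im Z=U>0$, then $Z$ is invertible and $R=Z^{-1}$ satisfies
\begin{equation}\label{eq:ward0}
R^*UR=RUR^*=-\im R,\qquad \|U^{1/2}RU^{1/2}\|\le1 .
\end{equation}
The first is the resolvent identity. The second holds because $U^{-1/2}ZU^{-1/2}-\ii I$ is Hermitian. In particular $Q\le W^{-1}$.

\begin{Lem}\label{LemW}
We have $I\le W_t\le W\le NI$ and $W\le2W_t/\tau_t$. The matrices $V_t=WW_t^{-1}$ satisfy
\[
I\le V_t\le W,\qquad V_t\le\frac2{\tau_t}I,\qquad V_s\le V_t\le(\tau_s/\tau_t)^2V_s\quad(s\le t).
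\]
Moreover $\int_0^1\phi_t^2\dd t\le2\phi^2$.
\end{Lem}

\begin{proof}
For a unit vector $u$, the bound $Q\le W^{-1}$ and \eqref{eq:cov} give
\[
u^*\cS(Q)u\le\sum_\alpha\|W^{-1/2}F_\alpha u\|^2=\sum_k\sum_\alpha|\Tr F_\alpha ue_k^*W^{-1/2}|^2\le N\psi^2 .
\]
Hence $W\le(1+N/2)I\le NI$, and $\tau_tW\le(1-t)W+I\le2W_t$. All the matrices in the statement are functions of $W$, so the first two bounds on $V_t$ follow. The third follows from
\[
0\le\frac{\mathrm d}{\mathrm dt}\log V_t=(W-I)W_t^{-1}\le\frac2{\tau_t}I .
\]
Finally $\phi_t^2\le v(I,\tau_tW/2)^2=2\psi^2/\tau_t$, which we combine with \eqref{eq:int}.
\end{proof}

For $P,P'\ge0$ we write $K\prec(P,P')$ if
\[
|x^*Ky|^2\le(x^*Px)(y^*P'y)\qquad\text{for all }x,y.
\]
Optimizing over the lengths and phases of $x$ and $y$ shows that this is equivalent to
\begin{equation}\label{eq:dil}
\begin{pmatrix}0&K\\K^*&0\end{pmatrix}\le\begin{pmatrix}P&0\\0&P'\end{pmatrix}.
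\end{equation}
Such relations can therefore be added and integrated. It follows that, for every matrix $R$,
\begin{equation}\label{eq:dom}
K\prec(P,P')\quad\Longrightarrow\quad\cS(RKR)\prec\big(\cS(RPR^*),\,\cS(R^*P'R)\big).
\end{equation}

\subsection{The evolution equations}

Let $b_\alpha$ be independent standard Brownian motions and $X(t)=\sum_\alpha b_\alpha(t)F_\alpha$. We realize $X_N$ as $X(1)$ and set
\[
A_t=\big(\Lambda-(1-t)\cS(M)-Y_N-X(t)\big)^{-1},\qquad D_t=\cS(A_t-M).
\]
Then $A_0=M$, $A_1=A$ and $\im(A_t^{-1})=W_t$. We use a sign $\sigma\in\{+,-\}$ to denote adjoints: $A^+_t=A_t$, $A^-_t=A_t^*$, and similarly for $D_t$. By \eqref{eq:ward0},
\begin{equation}\label{eq:ward}
A_t^{-\sigma}W_tA_t^\sigma=-\im A_t,\qquad\|W_t^{1/2}A_t^\sigma W_t^{1/2}\|\le1 .
\end{equation}
As $W_t\ge I$, the norm bound remains true if either factor $W_t^{1/2}$, or both, are omitted. Define positive linear maps $\cK_t^\sigma$ and matrices $h_t^\sigma\ge0$ by
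\[
\cK_t^\sigma(P)=\cS(A_t^{-\sigma}PA_t^\sigma),\qquad h_t^\sigma=\cK^\sigma_t(I).
\]

\begin{Lem}\label{LemIto}
Almost surely, for all $t\in[0,1]$ and both signs,
\begin{align}
A_t-M&=\xi_t+\int_0^tA_sD_sA_s\dd s,\label{eq:ito1}\\
A_t^{-\sigma}A_t^\sigma&=A_0^{-\sigma}A_0^\sigma+\int_0^tA_s^{-\sigma}h_s^\sigma A_s^\sigma\dd s+\zeta_t^\sigma+E_t^\sigma,\label{eq:ito2}
\end{align}
where $\xi_t=\int_0^tA_s\dd X(s)A_s$ and
\[
\zeta_t^\sigma=2\re\int_0^tA_s^{-\sigma}A_s^\sigma\dd X(s)A_s^\sigma,\qquad
E_t^\sigma=2\re\int_0^tA_s^{-\sigma}A_s^\sigma D_s^\sigma A_s^\sigma\dd s .
\]
\end{Lem}

\begin{proof}
The It\^o rule is $\mathrm dX\,K\,\mathrm dX=\cS(K)\dd t$. Hence
\[
\mathrm dA_t=A_t\dd X\,A_t-A_t\cS(M)A_t\dd t+A_t\cS(A_t)A_t\dd t,
\]
which is \eqref{eq:ito1}. Thus $\mathrm dA^\sigma=A^\sigma\dd X\,A^\sigma+A^\sigma D^\sigma A^\sigma\dd t$ for both signs. The product rule gives \eqref{eq:ito2}, the covariation term being $A^{-\sigma}\cS(A^{-\sigma}A^\sigma)A^\sigma\dd t$.
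\end{proof}

\subsection{The variance inequality}

The next lemma shows that applying $\cS$ to these martingales gives a quadratic variation of order $\psi^4$.

\begin{Lem}\label{LemVar}
If $\|W_t^{1/2}RW_t^{1/2}\|\le1$, then for every matrix $K$,
\[
\sum_\alpha\cS(RF_\alpha K)^*\,V_t^{-1}\,\cS(RF_\alpha K)\le\frac{4\psi^4}{\tau_t}\,\cS(K^*K).
\]
\end{Lem}

\begin{proof}
Let $(U_1,U_2)$ be either $(I,W^{-1/2})$ or $(W^{-1/2},I)$. Fix a vector $u$, and put
\[
z_\beta=KF_\beta u\in\C^N,\qquad Z_k=\sum_\beta z_\beta e_k^*U_1F_\beta U_2 .
\]
The $k$-th coordinate of $U_1\cS(RF_\alpha K)u$ equals $\Tr(F_\alpha Z_kU_2^{-1}R)$. By \eqref{eq:cov},
\[
\sum_\alpha\|U_1\cS(RF_\alpha K)u\|^2\le\psi^2\|U_2^{-1}RW^{1/2}\|^2\sum_k\|Z_k\|_F^2 .
\]
The $(j,l)$ entry of $Z_k$ is the $(k,l)$ entry of $\sum_\beta z_\beta(j)U_1F_\beta U_2$. So \eqref{eq:dual} gives
\[
\sum_k\|Z_k\|_F^2=\sum_j\Big\|\sum_\beta z_\beta(j)U_1F_\beta U_2\Big\|_F^2\le\psi^2\sum_\beta\|z_\beta\|^2=\psi^2\,u^*\cS(K^*K)u .
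\]
Since $V_t^{-1}=(1-t)I+tW^{-1}$, we add the estimates for the two choices of $(U_1,U_2)$ with weights $1-t$ and $t$. To conclude, we use $(1-t)W\le W_t$, $tI\le W_t$ and $W\le2W_t/\tau_t$, which give
\[
(1-t)\|W^{1/2}RW^{1/2}\|^2+t\|RW^{1/2}\|^2\le2\|W_t^{1/2}RW^{1/2}\|^2\le4/\tau_t .\qedhere
\]
\end{proof}

We pass from quadratic variations to pathwise bounds by the following known inequality \cite{Tro,BGM}, whose short proof we include.

\begin{Lem}\label{LemMart}
Let $\Xi_t=\sum_\alpha\int_0^tC_\alpha(s)\dd b_\alpha(s)$, where the $C_\alpha$ are bounded, continuous, adapted Hermitian $p\times p$ matrices. Put $\langle\Xi\rangle_t=\int_0^t\sum_\alpha C_\alpha(s)^2\dd s$. For $\theta,a>0$, with probability at least $1-pe^{-a}$,
\[
\Xi_t\le\frac\theta2\langle\Xi\rangle_t+\frac a\theta I\qquad\text{for all }t\in[0,1].
\]
If $p=1$ and $r>0$, then with probability at least $1-2e^{-a}$ we have $|\Xi_t|\le\sqrt{2ar}$ at all times at which $\langle\Xi\rangle_t\le r$.
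\end{Lem}

\begin{proof}
Let $K$ be Hermitian with eigenvalues $k_i$. In an eigenbasis of $K$, the second derivative of $\Tr e^K$ in a Hermitian direction $F$ is
\[
\sum_{i,j}|F_{ij}|^2\int_0^1e^{sk_i+(1-s)k_j}\dd s\le\sum_{i,j}|F_{ij}|^2\,\frac{e^{k_i}+e^{k_j}}2=\Tr e^KF^2 .
\]
By It\^o's formula, the positive process $\Tr\exp(\theta\Xi_t-\theta^2\langle\Xi\rangle_t/2)$ has nonpositive drift. It is therefore a supermartingale starting from $p$, and it reaches $e^a$ with probability at most $pe^{-a}$. This proves the first claim. For the second, apply the first to $\pm\Xi$ with $\theta=\sqrt{2a/r}$.
\end{proof}

\section{Stability of the fixed point equation along the flow}\label{sec:stab}

\subsection{The comparison process}

For a continuous path of matrices $P=(P_t)$, put $(\cI^\sigma P)_t=\int_0^t\cK_s^\sigma(P_s)\dd s$. This operator preserves the order of paths on each interval $[0,t]$. Define
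\[
\bar h_t^\sigma=h_0^\sigma+(\cI^\sigma h^\sigma)_t,\qquad P_t^\sigma=\bar h_t^\sigma+L^{-2}V_t .
\]
The path $P^\sigma$ is continuous and nondecreasing, and $P^\sigma_t\ge L^{-2}V_t\ge L^{-2}I$. Applying $\cS$ to Lemma \ref{LemIto} gives
\begin{equation}\label{eq:two}
D_t=\cS(\xi_t)+\int_0^t\cS(A_sD_sA_s)\dd s,\qquad h_t^\sigma-\bar h_t^\sigma=\cS(\zeta_t^\sigma)+\cS(E_t^\sigma).
\end{equation}
Let $T$ be the largest time in $[0,1]$ such that, for all $t\le T$ and both signs $\sigma$,
\begin{equation}\label{eq:boot}
\cS(-\im A_t)\le2W,\qquad \pm(h_t^\sigma-\bar h_t^\sigma)\le L^{-1}P_t^\sigma .
\end{equation}
These conditions are closed and hold at $t=0$, so $T$ is well defined. The following lemma holds path by path.

\begin{Lem}\label{LemComp}
There is a universal constant $C_1$ such that, for $t\le T$ and both signs,
\begin{gather}
h_t^\sigma\le2P_t^\sigma,\qquad P_t^\sigma\le2h_t^\sigma+\frac4{L^2\tau_t}I,\qquad P_t^\sigma\le5W\le\frac{10}{\tau_t}W_t,\label{eq:P}\\
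(\cI^\sigma P^\sigma)_t\le\Big(1+\frac{10}L\Big)P_t^\sigma,\qquad
\sum_{k\ge0}\big((\cI^\sigma)^kP^\sigma\big)_t\le C_1L\,P_t^\sigma .\label{eq:IP}
\end{gather}
\end{Lem}

\begin{proof}
We drop $\sigma$. The second condition in \eqref{eq:boot} gives $h\le2P$ and
\begin{equation}\label{eq:Ph}
(1-L^{-1})P\le h+L^{-2}V .
\end{equation}
The first condition and \eqref{eq:ward} give $h_t\le\cK_t(W_t)=\cS(-\im A_t)\le2W$. Together with $L\ge2$ and Lemma \ref{LemW}, this proves \eqref{eq:P}.

Since $P$ is nondecreasing, \eqref{eq:int} yields
\begin{equation}\label{eq:hint}
\int_0^t\frac{h_s}{\tau_s}\dd s\le2LP_t .
\end{equation}
As $V_s\le2I/\tau_s$, we get $\cI V\le4LP$. Also $\cI h\le P$ by definition. Applying $\cI$ to \eqref{eq:Ph} therefore gives $(1-L^{-1})\cI P\le(1+4L^{-1})P$. This implies the first bound in \eqref{eq:IP}.

Next, $\cK_t(W)\le2\cK_t(W_t)/\tau_t\le4W/\tau_t$. Iterating from $P\le5W$, and using $W\le NI\le NL^2P_t$, we obtain
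\[
(\cI^kP)_t\le\frac5{k!}\Big(\int_0^t\frac{4\dd s}{\tau_s}\Big)^kW\le5NL^2\,\frac{(4L)^k}{k!}\,P_t .
\]
For $k\ge24L$ we have $(4L)^k/k!\le(4eL/k)^k\le2^{-k}$. These terms thus contribute at most $10NL^22^{-24L}P_t\le P_t$ to the series. There are at most $25L$ other terms, and each is bounded by $(1+10/L)^{24L}P_t\le e^{240}P_t$.
\end{proof}

\subsection{Estimation of the martingale terms}

\begin{Lem}\label{LemNoise}
Put $\kappa=40\psi^2L^2$. There is an event $\mathcal A$ of probability at least $1-e^{-L}/2$ on which, for all $t\le T$ and both signs,
\[
\cS(\xi_t)\prec(\kappa P_t^-,\kappa P_t^+),\qquad\pm\cS(\zeta_t^\sigma)\le\kappa P_t^\sigma .
\]
\end{Lem}

\begin{proof}
Choose deterministic times $0=t_0<\dots<t_m=1$ with $\tau_{t_{i-1}}\le2\tau_{t_i}$ and $m\le\lceil\log_2(N+1)\rceil\le2L$. Fix $i\ge1$ and put $U=V_{t_i}^{-1/2}$. Then $U^2\le V_s^{-1}$ for $s\le t_i$. Let $t\le\min(T,t_i)$.

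The coefficients of the martingale $U\cS(\zeta^\sigma)U$ are $K_\alpha+K_\alpha^*$, where
\[
K_\alpha=U\cS(A^{-\sigma}A^\sigma F_\alpha A^\sigma)U,\qquad K_\alpha^*=U\cS(A^{-\sigma}F_\alpha A^{-\sigma}A^\sigma)U .
\]
By \eqref{eq:ward}, Lemma \ref{LemVar} applies with $R=A^{-\sigma}A^\sigma$ and with $R=A^{-\sigma}$. Also $(A^{-\sigma}A^\sigma)^2\le A^{-\sigma}A^\sigma$. So, at a time $s\le t$, both $\sum_\alpha K_\alpha^*K_\alpha$ and $\sum_\alpha K_\alpha K_\alpha^*$ are at most $4\psi^4\tau_s^{-1}Uh_s^\sigma U$. From $(K+K^*)^2\le2K^*K+2KK^*$ and \eqref{eq:hint} we get
\[
\langle U\cS(\zeta^\sigma)U\rangle_t\le32\psi^4L\;UP_t^\sigma U .
\]
Next let $\Xi$ be the Hermitian dilation of $U\cS(\xi)U$, as on the left of \eqref{eq:dil}. The square of the dilation of $K$ is $\diag(KK^*,K^*K)$. Lemma \ref{LemVar} with $R=K=A^\sigma$ and \eqref{eq:hint} therefore give
\[
\langle\Xi\rangle_t\le8\psi^4L\,\diag(UP_t^-U,\,UP_t^+U).
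\]

For each $i$, apply Lemma \ref{LemMart} with $\theta=L/\psi^2$ and $a=6L$ to the five martingales $\Xi$ and $\pm U\cS(\zeta^\sigma)U$. Let $\mathcal A$ be the event on which all these bounds hold. Its complement has probability at most $20NLe^{-6L}\le e^{-L}/2$.

Given $t\le T$, choose $i$ with $t\in[t_{i-1},t_i]$. By Lemma \ref{LemW}, $U^{-2}\le4V_t\le4L^2P_t^\sigma$. Multiplying by $U^{-1}$ on both sides, we find on $\mathcal A$ that
\[
\pm\cS(\zeta_t^\sigma)\le16\psi^2L^2P_t^\sigma+6\psi^2U^{-2}\le\kappa P_t^\sigma .
\]
The same computation for $\Xi$, together with \eqref{eq:dil}, gives the bound on $\cS(\xi_t)$.
\end{proof}

\subsection{Closing the estimates}

Put $\varepsilon=C_1L\kappa=40C_1\psi^2L^3$. Since $\psi^2L^5\le c_0$ and $\phi\sqrt L\le\psi L$, we can fix the universal constant $c_0$ so that
\begin{equation}\label{eq:small}
\kappa+32\varepsilon\sqrt L\le\frac1{2L},\qquad\phi\sqrt L\le\frac1{40}.
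\end{equation}
In particular $4\varepsilon\sqrt L\le1/4$ and $22\varepsilon\le1/4$.

\begin{Prop}\label{PropStab}
On $\mathcal A$ we have $T=1$. Moreover, for all $t\in[0,1]$ and both signs,
\begin{align}
D_t&\prec(\varepsilon P_t^-,\varepsilon P_t^+),\label{eq:D}\\
\pm E_t^\sigma&\le4\varepsilon\sqrt L\int_0^tA_s^{-\sigma}\Big(\frac1{L\tau_s}I+P_s^\sigma\Big)A_s^\sigma\dd s .\label{eq:E}
\end{align}
\end{Prop}

\begin{proof}
We work on $\mathcal A$, first for $t\le T$. Along a fixed path, the first identity in \eqref{eq:two} is a linear Volterra equation for $D$ with a bounded kernel. So $D=\sum_{k\ge0}\mathcal J^k\cS(\xi)$, where $(\mathcal JK)_t=\int_0^t\cS(A_sK_sA_s)\dd s$. By Lemma \ref{LemNoise}, \eqref{eq:dom} and induction,
\[
\mathcal J^k\cS(\xi)\prec\big(\kappa(\cI^-)^kP^-,\ \kappa(\cI^+)^kP^+\big)\qquad\text{on }[0,T].
\]
Summing over $k$ and using \eqref{eq:IP} gives \eqref{eq:D}. Equivalently, $D^\sigma\prec(\varepsilon P^{-\sigma},\varepsilon P^\sigma)$ for both signs.

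Fix a vector $u$ and a time $s\le T$, and put $y=A_s^\sigma u$ and $x=A_s^{-\sigma}y$. By \eqref{eq:P} and \eqref{eq:ward}, $x^*P_s^{-\sigma}x\le10\|y\|^2/\tau_s$. The integrand of $u^*E_t^\sigma u$ is $2\re(x^*D_s^\sigma y)$, and
\[
2|x^*D_s^\sigma y|\le2\varepsilon\Big(\frac{10\|y\|^2}{\tau_s}\;y^*P_s^\sigma y\Big)^{1/2}
\le4\varepsilon\sqrt L\Big(\frac{\|y\|^2}{L\tau_s}+y^*P_s^\sigma y\Big).
\]
This proves \eqref{eq:E} for $t\le T$.

Apply $\cS$ to \eqref{eq:E}. By \eqref{eq:hint} and the bound $\cI^\sigma P^\sigma\le6P^\sigma$ from \eqref{eq:IP}, we obtain $\pm\cS(E_t^\sigma)\le32\varepsilon\sqrt L\,P_t^\sigma$. Now \eqref{eq:two}, Lemma \ref{LemNoise} and \eqref{eq:small} give
\[
\pm(h_t^\sigma-\bar h_t^\sigma)\le\frac1{2L}P_t^\sigma .
\]
By \eqref{eq:D} and $P_t^\sigma\le5W$, we also have
\[
\cS(-\im A_t)=W-I-\im D_t\le(1+5\varepsilon)W\le\tfrac32W .
\]
The matrices $W$ and $P^\sigma_T$ are positive definite, so both conditions in \eqref{eq:boot} hold strictly at time $T$. By continuity, $T=1$.
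\end{proof}

\section{Analysis of the resolvent}\label{sec:res}

\subsection{Proof of Theorem \ref{GenTh}}

We may assume $B\ne0$, so that $\mu>0$. Put $\mu'=\min(\mu,\|B\|)$ and $\mu_t=\Tr B(-\im A_t)$. Then $\mu_0=\mu$. Let $T'$ be the largest time in $[0,1]$ such that $\mu_t\le2\mu$ on $[0,T']$.

\paragraph{The martingale terms.}
By \eqref{eq:ward} we have $\|W_t^{1/2}A_t^\sigma B^{1/2}\|_F^2=\mu_t$ and $\|W_t^{1/2}A_t^\sigma B^{1/2}\|^2\le\min(\mu_t,\|B\|)$. The definition of $\phi_t$ then gives
\begin{align*}
\sum_\alpha|\Tr F_\alpha A_tBA_t|^2&\le\phi_t^2\|W_t^{1/2}A_tBA_tW_t^{1/2}\|_F^2\le\phi_t^2\,\mu_t\min(\mu_t,\|B\|),\\
\sum_\alpha|\Tr F_\alpha A_t^\sigma BA_t^{-\sigma}A_t^\sigma|^2&\le\phi_t^2\|W_t^{1/2}A_t^\sigma BA_t^{-\sigma}A_t^\sigma W_t^{1/2}\|_F^2\le\phi_t^2\,\mu_t^2 .
\end{align*}
By Lemma \ref{LemW}, up to time $T'$ the real and imaginary parts of $\Tr B\xi_t$ have quadratic variation at most $8\phi^2\mu\mu'$. The two real martingales $\Tr B\zeta_t^\sigma$ have quadratic variation at most $32\phi^2\mu^2$. Apply the scalar case of Lemma \ref{LemMart} with $a=3L$. Outside an event of probability at most $8e^{-3L}\le e^{-L}/2$, for all $t\le T'$,
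\begin{equation}\label{eq:scalar}
|\Tr B\xi_t|\le10\phi\sqrt{L\mu\mu'},\qquad|\Tr B\zeta_t^\sigma|\le14\phi\sqrt L\,\mu\le\mu .
\end{equation}
From now on we assume that both $\mathcal A$ and \eqref{eq:scalar} hold. This has probability at least $1-e^{-L}$.

\paragraph{The drift term.}
Fix $t\le T'$ and put
\[
p^\sigma=\int_0^t\Tr\big(BA_s^{-\sigma}P_s^\sigma A_s^\sigma\big)\dd s,\qquad
r^\sigma=\int_0^t\Tr\big(BA_s^{-\sigma}h_s^\sigma A_s^\sigma\big)\dd s .
\]
For $s\le t$ we have $0\le\Tr BA_s^{-\sigma}A_s^\sigma\le\mu_s\le2\mu$. The second inequality of \eqref{eq:P} thus gives $p^\sigma\le2r^\sigma+8\mu/L\le2r^\sigma+4\mu$. On the other hand, \eqref{eq:ito2}, \eqref{eq:scalar} and \eqref{eq:E} give
\[
r^\sigma\le2\mu+\mu+4\varepsilon\sqrt L\,(2\mu+p^\sigma)\le\tfrac72\mu+\tfrac14p^\sigma .
\]
Hence $p^\sigma\le22\mu$. Write $B$ as a sum of positive rank one matrices. Then \eqref{eq:D} and the Cauchy--Schwarz inequality yield
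\[
\int_0^t|\Tr BA_sD_sA_s|\dd s\le\varepsilon\sqrt{p^-p^+}\le22\varepsilon\mu .
\]

\paragraph{Conclusion.}
By \eqref{eq:ito1}, for all $t\le T'$,
\[
|\Tr B(A_t-M)|\le10\phi\sqrt{L\mu\mu'}+22\varepsilon\mu .
\]
By \eqref{eq:small} the right-hand side is at most $\mu/2$. So $\mu_{T'}\le3\mu/2$, and continuity forces $T'=1$. Since $\varepsilon=40C_1\psi^2L^3$, the bound at $t=1$ is the assertion of the theorem.\qed

\subsection{Proof of the main theorem and of its corollaries}

We now drop the normalization $\im\Lambda=I$.

\begin{proof}[Proof of Theorem \ref{MainTh}]
Take $L=4\ell$, which is at least $\log(8N)$ because $N\ge2$. If $c\le4^{-5}c_0$, then Theorem \ref{GenTh} applies. Since $\psi\le\phi\le\Psi$, it gives \eqref{eq:av}. Moreover $\psi^2L^3\le\psi\sqrt L$. For $B=zz^*$ it therefore gives
\begin{equation}\label{eq:rankone}
|z^*(A-M)z|\le2C_0\Psi\sqrt L\;z^*Qz
\end{equation}
with probability at least $1-e^{-L}$. The choices $z=e_i$ prove \eqref{eq:entry}, and \eqref{eq:norm} follows from $Q\le q^{-1}I$.

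For \eqref{eq:iso} we may assume $x^*Qx=y^*Qy=1$. Apply \eqref{eq:rankone} to $z_j=x+\ii^jy$, $0\le j\le3$, and use
\[
x^*(A-M)y=\frac14\sum_j\ii^{-j}z_j^*(A-M)z_j,\qquad\frac14\sum_jz_j^*Qz_j=2 .
\]
We have applied Theorem \ref{GenTh} $N+5$ times, and $(N+5)N^{-4d}\le N^{-d}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorFlat}]
We have $\im\Omega_{ii}=\eta+N^{-1}\sum_j\gamma_{ij}^2Q_{jj}\ge\gm^2\rho/\chi^2$. Hence $\Psi^2\le\chi^2/(N\eta\rho)$, and \eqref{eq:hyp} holds. Apply \eqref{eq:iso}, and \eqref{eq:av} with $B=I/N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorVec}]
By the spectral theorem the sum is at most $-2\eta\im A_{ii}$. By \eqref{eq:entry}, $-\im A_{ii}\le2Q_{ii}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorOut}]
Let $\mathcal N$ be a $1/8$-net of the unit sphere of $\C^k$ with at most $17^{2k}\le e^{6k}$ points. Every $k\times k$ matrix $K$ satisfies
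\[
\|K\|\le2\sup_{\|u\|=1}|u^*Ku|\le2\max_{u\in\mathcal N}|u^*Ku|+\tfrac12\|K\|,
\]
so $\|K\|\le4\max_{u\in\mathcal N}|u^*Ku|$. Take $K=U^*(A-M)U$. If $c'\le6^{-5}c_0$, Theorem \ref{GenTh} gives \eqref{eq:rankone} with $L=6k+4\ell$. Apply it to $z=Uu$ for all $u\in\mathcal N$, take a union bound, and use $\|\beta_k(\lambda)-\tilde\beta_k^\square(\lambda)\|\le\|K\|\,\|\Theta\|$.
\end{proof}

\end{document}
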